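\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{The Calibration Dimension of Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A surrogate loss is calibrated if nearly minimizing its risk forces a correct decision. We determine how many parameters such a loss needs when it is evaluated on one transition at a time and must yield an optimal policy for a Markov decision process with $S$ states and $A$ actions. Although the surrogate is not asked to estimate any value, every calibrated convex surrogate needs at least $S(S-1)(A-1)$ parameters, nearly the $S^2A$ that describe the whole process. Order $S^2$ parameters are needed even to choose between two actions at a single state. The existing lower-bound technique cannot certify more than $SA$, and a convex-concave game needs only $S(A+1)$. Our proof is topological, assumes no smoothness, and also covers two classes of nonconvex losses and decisions based on instrumental variables.
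\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning problems end with a discrete choice: a label is assigned, a treatment is recommended, or a policy is deployed. The usual way to make this choice is to minimize a \emph{surrogate loss} and then decode the result. Formally, an observation $O$ takes values in a finite set $\mathcal O$ and has law $P$ in a model $\Pcal$. Each $P$ has a nonempty set $\Opt(P)$ of correct decisions within a finite set $\Pi$. A surrogate of \emph{dimension} $k$ consists of a set $\Bcal\subseteq\RR^k$, a loss $\ell:\Bcal\times\mathcal O\to[0,\infty)$ with risk $L(\beta,P)=\EE_P[\ell(\beta,O)]$, and an arbitrary link $\psi:\Bcal\to\Pi$. It is \emph{calibrated} if
\begin{equation}\label{eq:cal}
\inf_{\beta:\,\psi(\beta)\notin\Opt(P)}L(\beta,P)\;>\;\inf_{\beta\in\Bcal}L(\beta,P)\qquad\text{for every }P\in\Pcal .
\end{equation}
This says exactly that vanishing excess risk eventually gives correct decisions. Note that $k$ counts every fitted quantity, including auxiliary ones that the link ignores.

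\begin{example}\label{ex:policy}
Our main example is offline reinforcement learning. Consider a Markov decision process (MDP) with $S\ge2$ states, $A\ge2$ actions and discount factor $\gamma\in(0,1)$. We observe a transition $O=(s,a,R,s')$. The pair $(s,a)$ has a known positive distribution $\mu$, and the reward $R\in\{0,1\}$ and next state $s'$ have an arbitrary joint law given $(s,a)$. The optimal action-value function is the solution of
\begin{equation}\label{eq:bellman}
\EE_P\big[R+\gamma\max_{a'}Q^*(s',a')-Q^*(s,a)\mid s,a\big]=0 .
\end{equation}
Here $\Pi$ is the set of deterministic policies, and $\pi\in\Opt(P)$ if $\pi(s)$ maximizes $Q^*(s,\cdot)$ for every $s$.
\end{example}

\begin{example}\label{ex:bit}
A much smaller request is for one bit of the policy. In the same model with $A=2$, fix a state $s_*$. Let $\Pi=\{1,2\}$, and let $\Opt(P)$ be the set of maximizers of $Q^*(s_*,\cdot)$.
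\end{example}

\begin{example}\label{ex:iv}
Finally, suppose we must decide which of $J\ge2$ confounded treatments are beneficial. We observe instruments $Z\in\{\pm1\}^J$, treatments $T\in\{\pm1\}^J$ and an outcome $Y\in\{\pm1\}$. The model says that $\EE_P[ZT^\top]$ is invertible and that $\EE_P[Y-T^\top\theta\mid Z]=0$ for some $\theta$. A decision $\pi\in\{\pm1\}^J$ is correct if $\pi_j\theta_j\ge0$ for every $j$.
\end{example}

The classical theory of calibration concerns decisions that minimize an expected target loss \citep{bartlett,tewari}. The least dimension of a calibrated convex surrogate is the \emph{convex calibration dimension} \citep{ramaswamy}. For a choice among $A$ actions with no sequential structure it is $A-1$, so roughly one score per action suffices.

The examples above are different, because the correct decision depends on products of expectations. One can fit the whole model and then plan, but this takes quadratically many parameters. Squaring the residual in \eqref{eq:bellman} takes only $SA$ parameters, but is biased when transitions are random \citep{baird}. For this reason, methods with few parameters use fixed-point iteration or an adversary in place of a plain loss \citep{antos,dai,dikkala}.

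Whether some better loss, perhaps with auxiliary outputs, could do the job has to our knowledge remained open. It is a decision version of the question of \citet{openproblem} on how many parameters risk minimization needs. Bias in the fitted values does not answer it, since a calibrated surrogate need not estimate any value correctly. The hinge loss, for instance, classifies correctly without estimating probabilities. Nor does the general lower bound of \citet{ramaswamy} and \citet{flats}, which cannot exceed $SA$ in Example~\ref{ex:policy}.

In this paper we show that no such loss exists, and we determine the convex calibration dimension of all three examples up to constant factors (Table~\ref{tab:summary}). The lower bounds come from one general theorem. It says that $n$ comparisons sharing an unknown $m$-dimensional vector cost a loss about $nm$ parameters, although $n+m$ equations determine them.

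\begin{table}[h]\centering
\begin{tabular}{lcccc}
\hline
 & Earlier technique & Convex-concave & \multicolumn{2}{c}{Convex calibration dimension}\\
 & certifies at most & game uses & at least (new) & at most\\
\hline
Example~\ref{ex:policy} & $SA$ & $S(A+1)$ & $S(S-1)(A-1)$ & $S^2A$\\
Example~\ref{ex:bit} & $2S$ & $3S$ & $\frac32\lfloor (S-2)/6\rfloor^2$ & $2S^2$\\
Example~\ref{ex:iv} & $J$ & $2J$ & $\lfloor J^2/4\rfloor$ & $J(J+1)$\\
\hline
\end{tabular}
\caption{Numbers of parameters for the three examples.}\label{tab:summary}
\end{table}

Section~\ref{sec:surrogates} describes the surrogates we allow and gives the upper bounds. Section~\ref{sec:general} states the general theorem, and Section~\ref{sec:examples} applies it to the examples. Section~\ref{sec:related} discusses earlier work. Proofs not given in the text are in the appendix.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $t^+=\max(t,0)$. For vectors and matrices, $|\cdot|$ and $\inner{\cdot}{\cdot}$ are the entrywise Euclidean norm and inner product. A cone is a set closed under multiplication by positive scalars; it need not be convex.

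\section{Calibrated Surrogates}\label{sec:surrogates}

Counting parameters requires some restriction on the loss, since one real number can encode any vector. We allow any of the following.

\begin{assumption}[Regular Surrogate]\label{asm:regular}
At least one of these conditions holds.
\begin{enumerate}
\item[(a)] $\Bcal$ is convex and each $\ell(\cdot,o)$ is convex.
\item[(b)] $\Bcal$ is open and each $\ell(\cdot,o)$ is differentiable. For every $P\in\Pcal$ the risk has a stationary point, and all its stationary points are global minimizers.
\item[(c)] $\Bcal$ is compact, each $\ell(\cdot,o)$ is continuous, and for every $P\in\Pcal$ the risk has a unique global minimizer.
\end{enumerate}
\end{assumption}

Condition (a) allows kinks, constraints and unattained infima. Condition (b) describes smooth losses with no spurious stationary points, while (c) allows any number of bad local minima.

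In each example, fitting the model by least squares is convex and calibrated. For an MDP, we fit the $SA$ mean rewards and the $SA(S-1)$ free transition probabilities, and plan in the nearest valid model. In Example~\ref{ex:iv}, we fit $\EE_P[ZT^\top]$ and $\EE_P[ZY]$ and solve for $\theta$. Calibration holds because $Q^*$ and $\theta$ are continuous in these quantities. This gives the last column of Table~\ref{tab:summary}.

\subsection{The Flat Bound}

A minimizer of a $k$-dimensional convex risk under $P$ remains a minimizer under every law that satisfies the same $k$ first-order equations. These equations are linear in the law. Hence a flat of codimension at most $k$ must pass through each $P$, on which some decision is always correct \citep{ramaswamy,flats}.

This condition is weak for our problems. With $Q^*$ held fixed, \eqref{eq:bellman} consists of $SA$ linear equations in the law, and $\Opt$ is constant on the flat they define. The same holds in Example~\ref{ex:iv} for the $J$ equations $\EE_P[Z(Y-T^\top\theta)]=0$. This gives the first column of Table~\ref{tab:summary}.

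\subsection{Minimax Formulations}

With an adversary, linear size is attainable. For an MDP, the linear programming formulation \citep{puterman,chenwang} is the bilinear game
\[
\sup_{\nu\in[0,\infty)^{S\times A}}\ \inf_{V\in\RR^S}\ \EE_P\Big[\sum_{t}V(t)+\frac{\nu(s,a)}{\mu(s,a)}\big(R+\gamma V(s')-V(s)\big)\Big].
\]
The infimum is finite only if the coefficient of $V$ vanishes, which forces $\sum_a\nu(s,a)\ge1$ for every $s$. Taking $V=V^*=\max_aQ^*(\cdot,a)$ then shows that $\nu$ has suboptimality $\sum_{s,a}\nu(s,a)(V^*(s)-Q^*(s,a))$. So the link that picks the largest $\nu(s,a)$ in each state returns an optimal policy for every nearly optimal $\nu$.

For Example~\ref{ex:iv}, the variational form of the generalized method of moments \citep[see the proof of Lemma~1 in][]{bennett} gives
\[
\sup_{\nu\in\RR^J}\EE_P\Big[\nu^\top Z(Y-T^\top\hat\theta)-\tfrac14|\nu|^2\Big]=\big|\EE_P[ZT^\top](\theta-\hat\theta)\big|^2 .
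\]
This game is convex-concave, and the signs of any nearly optimal $\hat\theta$ are correct.

\subsection{A Single Comparison}

Decisions can be far cheaper than the model even without an adversary. The next lemma shows how, and so indicates what a lower bound must overcome.

\begin{lemma}\label{lem:single}
Let $x=\EE_P[\chi(O)]\in\RR^m$ and $u=\EE_P[\omega(x,O)]$, where each $\omega(\cdot,o)$ is twice continuously differentiable on $\RR^m$. Then deciding the sign of $u$, with either answer correct when $u=0$, has a calibrated convex surrogate of dimension $m+1$.
\end{lemma}

\begin{proof}
Let $\hat x$ range over a closed ball containing every $\chi(o)$, let $t\in[-1,1]$, and set
\[
\ell(\hat x,t,o)=\tfrac12|\hat x-\chi(o)|^2+\tfrac12t^2-\epsilon\,t\,\omega(\hat x,o)+1 .
\]
For small $\epsilon>0$ this is convex and nonnegative. The link answers ``positive'' exactly when $t>0$. The gradient of the risk at $(x,0)$ is $(0,-\epsilon u)$, so $L(\hat x,t,P)\ge L(x,0,P)-\epsilon ut$. If $u\ne0$, every wrong report therefore has risk at least $L(x,0,P)$, and $(x,0)$ is not a minimizer.
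\end{proof}

For instance, if $x_1,x_2\in\RR^m$ and $N\in\RR^{m\times m}$ are unknown expectations, the sign of $x_1^\top Nx_2$ needs only $2m+1$ parameters. The fitted $\hat x$ is biased, but its bias vanishes at ties. For $n$ comparisons, we can give each one a private copy of $\hat x$, at a total cost of $n(m+1)$. Sharing one copy fails, because the bias caused by one comparison persists when another is tied. We show next that no other design avoids this product.

\section{A Product Lower Bound}\label{sec:general}

We study a surrogate through the convex functions
\[
G(P)=-\inf_{\beta\in\Bcal}L(\beta,P),\qquad G_\pi(P)=-\inf_{\beta:\,\psi(\beta)=\pi}L(\beta,P).
\]
We have $G=\max_\pi G_\pi$, and $G_\pi$ is finite unless the link never outputs $\pi$. Calibration translates as follows.

\begin{lemma}[Active Decisions]\label{lem:active}
Let the surrogate be calibrated and let $P\in\Pcal$. If $\pi\notin\Opt(P)$, then $G_\pi(P)<G(P)$. If there is an affine path $(P_t)_{|t|<\epsilon}$ in $\Pcal$ with $P_0=P$ and $\Opt(P_t)=\{\pi\}$ for $t>0$, then $G_\pi(P)=G(P)$.
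\end{lemma}

Dimension is reflected in the number of directions in which $G$ bends.

\begin{definition}[Rank]\label{def:rank}
Let $G$ be convex on an open convex set $U\subseteq\RR^N$. Its \emph{flat space} $F_G(p)$ at $p\in U$ is the set of $e\in\RR^N$ for which $t\mapsto G(p+te)$ is affine in a neighborhood of $t=0$. This is a linear subspace, and its codimension is the \emph{rank} of $G$ at $p$.
\end{definition}

\begin{lemma}[Rank Bounds Dimension]\label{lem:rank}
Let a $k$-dimensional surrogate satisfy Assumption~\ref{asm:regular}, and let $p\mapsto P_p$ be an affine map from an open convex set $U\subseteq\RR^N$ into $\Pcal$. Then $p\mapsto G(P_p)$ has rank at most $k$ at every point.
\end{lemma}

It remains to force the rank to be large somewhere. We consider families with a shared vector $x\in\RR^m$ and $n$ blocks $q_i=(y_i,M_i)\in\RR^c\times\RR^{c\times m}$. Block $i$ determines $c$ comparisons, given by the entries of
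\[
u_i=y_i+M_ix .
\]
Fix an open cone $\Kcal\subseteq\RR^c$ and vectors $d_1,\dots,d_c\in\Kcal$, and put $d=d_1+\dots+d_c$.

\begin{assumption}[Successive Comparisons]\label{asm:comparisons}
The functions $G$ and $G^1,\dots,G^n\le G$ are finite and convex on an open convex set of points $(x,q_1,\dots,q_n)$, which contains a point with $q_1=\dots=q_n=0$. For each $i\in[n]$, at every point where $u_1,\dots,u_{i-1}\in\Kcal$ and $q_{i+1}=\dots=q_n=0$, we have
\[
G^i=G\ \text{ if }u_i=0,\qquad G^i<G\ \text{ if }u_i=td\text{ for some }t>0 .
\]
\end{assumption}

The basic case is $c=1$, $\Kcal=(-\infty,0)$ and $d=-1$. There $u_i$ is the advantage of an action, and the assumption says that this action is active when it is tied and inactive when it is worse.

\begin{theorem}[Product Lower Bound]\label{thm:product}
Under Assumption~\ref{asm:comparisons}, $G$ has rank at least $nm/c$ at some point.
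\end{theorem}

The main step is the case of one block, with the rank measured while $x$ is held fixed.

\begin{lemma}[One Block]\label{lem:block}
Let $g_0\le g$ be convex on an open convex set of points $(x,y,M)$ that contains a point where $u=y+Mx$ vanishes. Suppose that $g_0=g$ where $u=0$, and that $g_0<g$ where $u=td$ with $t>0$. Then there is a point $(x,y,M)$ with $u\in\Kcal$ such that $g(x,\cdot,\cdot)$ has rank at least $m/c$ at $(y,M)$.
\end{lemma}

For intuition, take $c=1$ and suppose that $g$ is smooth and that $g(x,\cdot,\cdot)$ is minimized on the hyperplane $u=0$. Just off this hyperplane, its gradient is nearly parallel to the normal $(1,x)$. By a degree argument, the gradient in $M$ then covers an open set as $x$ moves, so the mixed block of the Hessian is nonsingular somewhere. For a convex function, a flat direction is annihilated by the entire Hessian. Hence no direction in $M$ is flat at that point. This last step is where minimization differs from a saddle-point problem.

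Lemma~\ref{lem:block} alone would allow a surrogate to reuse the same $m$ parameters for different blocks under different laws. To exclude this, we tilt $G$ by a linear function and minimize out the directions supplied by the lemma. Their contribution to the rank then persists while the remaining variables move in a small neighborhood. Since the lemma holds in arbitrarily small neighborhoods, we can repeat the argument with the next block.

\section{Examples}\label{sec:examples}

We now return to the problems of Section~\ref{sec:intro}. In each case we exhibit an affine family of laws on which Assumption~\ref{asm:comparisons} holds.

\subsection{Optimal Policies}

\begin{theorem}[Policies]\label{thm:policy}
In Example~\ref{ex:policy}, every calibrated surrogate satisfying Assumption~\ref{asm:regular} has dimension at least $S(S-1)(A-1)$.
\end{theorem}

In the proof, $x$ describes the value function of a baseline policy, and each other state-action pair is a block. The bound is a fraction $(1-1/S)(1-1/A)$ of the size of the model, for every $\gamma$ and $\mu$. In particular, a surrogate that fits $b$ numbers per state-action pair needs $b\ge(S-1)(1-1/A)$, so no fixed number of auxiliary outputs is enough. All transition probabilities in our family are positive. The theorem therefore also holds if the policy only has to be optimal from one given initial state.

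One might hope to escape the bound through a tuning parameter that sends a bias to zero. This is impossible unless the regret bound deteriorates along the way.

\begin{corollary}[Vanishing Bias]\label{cor:bias}
In Example~\ref{ex:policy}, let $(\ell_j,\psi_j)_{j\ge1}$ be $k$-dimensional convex surrogates with losses in $[0,1]$. Suppose that, for all $j$, $\beta$ and $P\in\Pcal$,
\[
\max_s\big(V^*(s)-V^{\psi_j(\beta)}(s)\big)\le\Omega\Big(L_j(\beta,P)-\inf_{\beta'}L_j(\beta',P)\Big)+\epsilon_j ,
\]
where $V^\pi$ is the value function of $\pi$, $\epsilon_j\to0$, and $\Omega$ is nondecreasing with $\Omega(t)\to0$ as $t\downarrow0$. Then $k\ge S(S-1)(A-1)$.
\end{corollary}

\subsection{A Single Action}

\begin{theorem}[One Bit]\label{thm:bit}
In Example~\ref{ex:bit}, every calibrated surrogate satisfying Assumption~\ref{asm:regular} has dimension at least $\frac32\lfloor(S-2)/6\rfloor^2$.
\end{theorem}

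Thus a binary decision has convex calibration dimension $\Theta(S^2)$, whereas binary classification has dimension one. Lemma~\ref{lem:single} gives no linear-size surrogate here, because the comparison at $s_*$ depends on many later maximizations. Our proof arranges these so that the two actions at $s_*$ are tied exactly when $u_{i1}u_{i2}\ge0$ for every block $i$. It then applies Theorem~\ref{thm:product} with $c=2$ and a nonconvex cone.

\subsection{Instrumental-Variable Decisions}

\begin{theorem}[Signs of Treatment Effects]\label{thm:iv}
In Example~\ref{ex:iv}, every calibrated surrogate satisfying Assumption~\ref{asm:regular} has dimension at least $\lfloor J^2/4\rfloor$.
\end{theorem}

Without confounding, least squares finds the same signs with $J$ parameters. Confounding therefore multiplies the required size of a loss by order $J$, while the game of Section~\ref{sec:surrogates} uses only $2J$.

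\section{Related Work}\label{sec:related}

\subsection{Dimension of Surrogate Losses}

The closest work is that of \citet{ramaswamy}, who introduced the convex calibration dimension and bounded it below using feasible subspaces. \citet{agarwal} connected calibration with property elicitation. \citet{flats} recast the lower bound in terms of flats and extended it to decisions that, like ours, do not minimize a target loss. Cases (a) and (b) of Lemma~\ref{lem:rank} are versions of their argument. These bounds examine one flat at a time, whereas Theorem~\ref{thm:product} uses the fact that all the flats belong to one convex function. Our examples show that the true dimension can be quadratically larger than the flat bound, even with two decisions. \citet{embedding} give other bounds for the narrower class of polyhedral embeddings.

For continuous statistics, \citet{frongillo} develop the theory of elicitation complexity and determine it for Bayes risks. Symmetry of the Hessian is a classical obstruction to eliciting vector-valued statistics with smooth losses \citep{osband,fissler}, and our proof also uses a Hessian's symmetry. Those arguments differentiate the target statistic's defining equations. They do not apply directly to a discrete decision, which is locally constant away from ties. The geometric link between flat directions and degenerate gradient maps goes back at least to \citet{hartman}.

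\subsection{Objectives for Reinforcement Learning and Instrumental Variables}

The bias of the squared Bellman residual is discussed by \citet{baird} and \citet[Chapter~11]{sutton}. It can be removed with an adversarial function \citep{antos,dai}, and similar games are used for general conditional moment restrictions \citep{dikkala,bennett}. Our results show that removing the adversary has an unavoidable cost, even when only a decision is wanted.

Changing what the loss sees can avoid this cost. Losses on several independent observations can have much smaller dimension \citep{casalaina}, and the kernel loss of \citet{feng} uses pairs of transitions. For entire trajectories, \citet{laha} show that broad classes of concave surrogates for two-stage treatment rules are inconsistent, and they construct consistent nonconcave ones. Their surrogates act on the decision scores, while we allow arbitrary auxiliary parameters and count them.

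\section{Conclusion}

We have shown that a calibrated convex loss on single transitions needs nearly as many parameters as the MDP itself, and that one optimal action already costs order $S^2$. The reason is that a loss cannot share one estimate of an unknown vector among many comparisons.

Several questions remain. First, our bounds for Example~\ref{ex:policy} differ by a factor of about $A/(A-1)$, and we have not optimized the constants in the other examples. Second, we require calibration either exactly or in the limit of Corollary~\ref{cor:bias}. We do not rule out small surrogates with a fixed positive bias. Third, our argument needs affine families of laws. Markov laws of whole trajectories do not form a convex set, so that setting would need further ideas.

\appendix

\section{Additional Definitions}\label{apx:defs}

Let $G$ be convex on an open convex set, and let $\lambda$ be any affine function that supports $G$ at $p$. Then $e\in F_G(p)$ if and only if $G(p+te)=\lambda(p+te)$ for all small $|t|$. The set $\{G=\lambda\}$ is convex. It follows that $F_G(p)$ is a subspace, and that $G=\lambda$ near $p$ in $p+F_G(p)$.

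For a subspace $E$, the \emph{rank along $E$} is
\[
\rk_E(G,p)=\dim E-\dim\big(E\cap F_G(p)\big).
\]
This is the rank of the restriction of $G$ to $p+E$, and it is nondecreasing in $E$. Rank is unchanged by adding an affine function and cannot increase under composition with an affine map. The rank of a sum is at most the sum of the ranks, since a direction that is flat for every summand is flat for the sum.

We use the following standard results.
\begin{enumerate}
\item A convex function on an open set is locally Lipschitz and differentiable almost everywhere. It is differentiable exactly where its subgradient is unique, and its subdifferential has closed graph. Pointwise convergence of such functions to a finite limit is locally uniform \citep[Sections 10, 24 and 25]{rockafellar}.
\item Let $f$ be convex and $\Lambda$-Lipschitz on $\RR^N$. Its Moreau envelope $f_\epsilon(w)=\min_p\{f(p)+|p-w|^2/(2\epsilon)\}$ is convex with Lipschitz gradient. The minimizer $\prox(w)$ is the unique $p$ with $(w-p)/\epsilon\in\partial f(p)$, and $\nabla f_\epsilon(w)=(w-\prox(w))/\epsilon$ \citep{moreau}. In particular, $|w-\prox(w)|\le\epsilon\Lambda$.
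\item A Lipschitz map is differentiable almost everywhere. If it maps a ball $B\subseteq\RR^N$ into $\RR^N$, then its image has measure at most the integral of its absolute Jacobian determinant over $B$ \citep[Chapter~3]{evans}.
\item If $\Phi:\{x\in\RR^N:|x|\le\rho\}\to\RR^N$ is continuous and $\inner{\Phi(x)}{x}>0$ for $|x|=\rho$, then $\Phi$ has a zero (Brouwer's theorem). A nonempty open subset of $\RR^N$ has no continuous injection into $\RR^k$ when $k<N$ (invariance of domain).
\end{enumerate}

Finally, we need an affine parametrization of MDPs. Fix a transition kernel $P^0$. Given mean rewards $r$ close to $1/2$ and a kernel $P^1$ close to $P^0$ with the same support, set
\begin{equation}\label{eq:law}
P(s,a,R,s')=\mu(s,a)\Big\{\tfrac12P^1(s'\mid s,a)+(2R-1)\big(r(s,a)-\tfrac12\big)P^0(s'\mid s,a)\Big\}.
\end{equation}
This is a law with mean rewards $r$ and kernel $P^1$, and it is affine in $(r,P^1)$.

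Suppose that $0,1,\dots,m$ are among the states, and let $y\in\RR$ and $z\in\RR^{1\times m}$. To \emph{shift an action by $(y,z)$} means to add $y$ to its mean reward, add $z_t/\gamma$ to its probability of moving to each $t\in[m]$, and subtract $\sum_tz_t/\gamma$ from its probability of moving to $0$. For $x\in\RR^m$ we write $x_0=0$ and $\bar x=\frac1{m+1}\sum_{t=0}^mx_t$, and we put $v_0=1/(2(1-\gamma))$. If each state $t\in\{0,\dots,m\}$ has value $v_0+x_t$, then the shift changes the action's one-step lookahead value by $y+zx$.

\section{Additional Technical Lemmas}

\begin{lemma}[Partial Minimization]\label{lem:partial}
Let $G(w,\sigma)$ be convex near $(w_0,\sigma_0)$, where $\sigma\in\RR^j$, and suppose that $G(w_0,\cdot)$ has rank $j$ at $\sigma_0$. For every sufficiently small closed ball $B$ centered at $\sigma_0$, there are $\xi\in\RR^j$ and an open ball $W$ centered at $w_0$ such that
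\begin{equation}\label{eq:trap}
G(w,\sigma_0)-\inner{\xi}{\sigma_0}<\min_{\sigma\in\partial B}\big\{G(w,\sigma)-\inner{\xi}{\sigma}\big\}\qquad\text{for all }w\in W.
\end{equation}
The function $\bar G(w)=\min_{\sigma\in B}\{G(w,\sigma)-\inner\xi\sigma\}$ is convex on $W$. For every $w\in W$ there is $\sigma\in B$ such that, for every subspace $E$ of $w$-directions,
\begin{equation}\label{eq:lift}
\rk_{E\times\RR^j}\big(G,(w,\sigma)\big)\ge j+\rk_E(\bar G,w).
\end{equation}
\end{lemma}

\begin{proof}
The case $j=0$ is trivial, so let $j\ge1$. Let $C$ be the convex hull of the graph of $G(w_0,\cdot)$ over $\partial B$, plus the upward vertical ray. This set is closed and convex. Suppose it contained $(\sigma_0,G(w_0,\sigma_0))$. Then $\sigma_0=\sum_i\alpha_i\sigma_i$ would be a convex combination of points of $\partial B$ with positive weights and with $\sum_i\alpha_iG(w_0,\sigma_i)\le G(w_0,\sigma_0)$. A supporting affine function at $\sigma_0$ would be exact at each $\sigma_i$, and hence on their convex hull. That hull has positive dimension and contains $\sigma_0$ in its relative interior, which contradicts the rank assumption.

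We can therefore strictly separate this point from $C$. The separating hyperplane is not vertical, since $\sigma_0$ lies in the convex hull of $\partial B$. This gives \eqref{eq:trap} at $w_0$, and by continuity on a ball $W$. Partial minimization over a convex set preserves convexity.

Now fix $w\in W$. The minimizers defining $\bar G(w)$ form a compact convex subset of the interior of $B$. Let $\sigma$ be an extreme point of this set, and let $\alpha\in\partial\bar G(w)$. The affine function
\[
\lambda(w',\sigma')=\bar G(w)+\inner{\alpha}{w'-w}+\inner{\xi}{\sigma'}
\]
lies below $G$ on $W\times B$ and touches it at $(w,\sigma)$. Let $(e,e')\in F_G(w,\sigma)$. For small $|t|$ we have $G=\lambda$ at $(w+te,\sigma+te')$, so $\bar G(w+te)\le\bar G(w)+t\inner{\alpha}{e}$. Thus $e\in F_{\bar G}(w)$. If $e=0$, then the points $\sigma+te'$ are minimizers, so $e'=0$ by extremality. Hence $(e,e')\mapsto e$ maps $F_G(w,\sigma)\cap(E\times\RR^j)$ injectively into $F_{\bar G}(w)\cap E$, which proves \eqref{eq:lift}.
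\end{proof}

Whenever we apply Lemma~\ref{lem:partial} to $G$, we use the same $B$ and $\xi$ to define $\bar G'$ for each convex $G'\le G$ under consideration. Then $\bar G'$ is convex and $\bar G'\le\bar G$. Moreover,
\begin{equation}\label{eq:inherit}
G'=G\text{ on }\{w\}\times B\ \Rightarrow\ \bar G'(w)=\bar G(w),\qquad
G'<G\text{ on }\{w\}\times B\ \Rightarrow\ \bar G'(w)<\bar G(w).
\end{equation}

\begin{lemma}[Degree Forces Rank]\label{lem:degree}
Let $D=\{x\in\RR^N:|x|\le\rho\}$, and let $f(x,v)$ be convex on an open convex neighborhood of $D\times\{0\}$ in $\RR^N\times\RR^N$. Suppose that $\inner{\zeta}{x}>0$ whenever $|x|=\rho$ and $(\alpha,\zeta)\in\partial f(x,0)$. Then every neighborhood of $D\times\{0\}$ contains a point $(x,v)$ such that $f(x,\cdot)$ has rank $N$ at $v$.
\end{lemma}

\begin{proof}
Shrink the given neighborhood to an open convex one, $U$, on which $f$ is Lipschitz. Extend $f$ from $U$ to a convex Lipschitz function on $\RR^{2N}$, by taking the supremum of its supporting affine functions. For all sufficiently small $\epsilon>0$,
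\begin{equation}\label{eq:outward}
\inner{\nabla_vf_\epsilon(x,v)}{x}\ge\epsilon\qquad\text{whenever }|x|=\rho,\ |v|\le\epsilon .
\end{equation}
Indeed, $\nabla f_\epsilon(x,v)$ is a bounded subgradient of $f$ at a point within $O(\epsilon)$ of $(x,0)$. A sequence of violations with $\epsilon\to0$ would therefore have a limit point that contradic the hypothesis. Fix such an $\epsilon$, small enough that $\prox(x,v)\in U$ whenever $x\in D$ and $|v|\le\epsilon$.

The map $\nabla f_\epsilon$ is Lipschitz. By Fubini's theorem, we can choose $v$ with $|v|\le\epsilon$ such that $\nabla f_\epsilon$ is differentiable at $(x,v)$ for almost every $x\in D$. By \eqref{eq:outward} and Brouwer's theorem, the image of $D$ under $x\mapsto\nabla_vf_\epsilon(x,v)$ contains every $\zeta$ with $|\zeta|<\epsilon/\rho$. The Jacobian of this map is therefore nonsingular on a set of positive measure. So there is a point $w=(x,v)$ at which $\nabla f_\epsilon$ has a derivative $H$ whose mixed block $H_{vx}$ is nonsingular. As the derivative of a gradient, $H$ is symmetric.

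Put $p=\prox(w)\in U$ and $\xi=\nabla f_\epsilon(w)\in\partial f(p)$, and suppose that $(0,e)\in F_f(p)$. For small $|t|$, $\xi$ is also a subgradient at $p+t(0,e)$. Hence $\prox(w+t(0,e))=p+t(0,e)$, and $\nabla f_\epsilon(w+t(0,e))=\xi$. Differentiating in $t$ gives $H(0,e)=0$. In particular $H_{vx}^\top e=H_{xv}e=0$, so $e=0$. Thus $p$ is the required point.
\end{proof}

\begin{lemma}[Limits of Flats]\label{lem:limit}
Let convex functions $G_j$ converge pointwise to a finite $G$ on an open convex set $U\subseteq\RR^N$, and let $p\in U$. Suppose each $G_j$ is affine on $(p+F_j)\cap U$ for a subspace $F_j$ of codimension at most $k$. Then the same is true of $G$.
\end{lemma}

\begin{proof}
We may assume that $k<N$ and that each $F_j$ has codimension exactly $k$. Along a subsequence, orthonormal bases of the $F_j$ converge to an orthonormal basis of a subspace $F$. Any two points of $(p+F)\cap U$ are limits of points of $(p+F_j)\cap U$. By locally uniform convergence, $G$ is affine on the segment between them.
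\end{proof}

\begin{lemma}[Optimal Decisions Are Active]\label{lem:mdpactive}
Consider a calibrated surrogate for Example~\ref{ex:policy} or Example~\ref{ex:bit}. Let $P$ be given by \eqref{eq:law}, with $(r,P^1)$ sufficiently close to $(1/2,P^0)$. Then $G_\pi(P)=G(P)$ if and only if $\pi\in\Opt(P)$.
\end{lemma}

\begin{proof}
Take any optimal policy, and add $t>0$ to the mean reward of the action it selects in each state. Its value increases by $t/(1-\gamma)$ in every state. The lookahead value of every other action increases by only $\gamma t/(1-\gamma)$. The policy therefore becomes the unique optimal one, and its action at $s_*$ becomes the unique optimal action there. Every optimal action at $s_*$ belongs to some optimal policy. The perturbation is affine in $t$ and defines a law for small $|t|$, so Lemma~\ref{lem:active} applies.
\end{proof}

\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:active}]
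The first claim follows directly from \eqref{eq:cal}. For the second, the first claim and $G=\max_{\pi'}G_{\pi'}$ give $G_\pi(P_t)=G(P_t)$ for $t>0$. In particular, $G_\pi$ is finite. Both sides are convex in $t\in(-\epsilon,\epsilon)$ and hence continuous, so they also agree at $t=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Write $L(\beta,p)$ and $G(p)$ for $L(\beta,P_p)$ and $G(P_p)$, and fix $p\in U$.

\emph{Case (a).} Replacing $\Bcal$ by its relative interior does not change the infimum of a convex function. Working in the affine hull, we may thus assume that $\Bcal$ is open. Let $\Bcal_j$ be increasing compact convex sets with union $\Bcal$, and put $G_j=-\min_{\beta\in\Bcal_j}L(\beta,\cdot)$. Then $G_j\to G$ pointwise.

Let $\beta_j$ minimize $L(\cdot,p)$ over $\Bcal_j$. By the subdifferential sum rule, there are subgradients $g_o$ of $\ell(\cdot,o)$ at $\beta_j$ such that
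\[
\Big\langle\sum_oP_p(o)g_o,\ \beta-\beta_j\Big\rangle\ge0\qquad\text{for all }\beta\in\Bcal_j .
\]
So $\beta_j$ also minimizes $L(\cdot,p')$ over $\Bcal_j$ whenever $\sum_oP_{p'}(o)g_o=\sum_oP_p(o)g_o$. These are at most $k$ affine equations in $p'$. On their solution set in $U$, $G_j=-L(\beta_j,\cdot)$ is affine. By Lemma~\ref{lem:limit}, $G$ is affine on $(p+F)\cap U$ for some $F$ of codimension at most $k$.

\emph{Case (b).} Let $\beta$ be stationary for $L(\cdot,p)$. It is stationary, and hence globally optimal, for every $p'$ that solves the $k$ affine equations $\sum_oP_{p'}(o)\nabla\ell(\beta,o)=0$. So $G$ is affine on that solution set.

\emph{Case (c).} Let $j$ be the rank at $p$. Restricting to a complement of $F_G(p)$, we may assume that $N=j$. Lemma~\ref{lem:partial}, with no variable $w$, gives a closed ball $B$ and a vector $\xi$ satisfying \eqref{eq:trap}. This strict inequality persists for nearby $\xi$, each of which is then a subgradient of $G$ at an interior point of $B$.

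By compactness and uniqueness, the minimizer $\beta(p')$ is continuous in $p'$. Let $\Xi(\beta)$ be the slope of the affine function $-L(\beta,\cdot)$, which is continuous in $\beta$. Then $\Xi(\beta(\cdot))$ is a continuous selection of subgradients, so $G$ is differentiable with this gradient. Hence $\Xi(\beta(B))$ contains an open subset of $\RR^j$.

The map $\Xi$ is injective on the compact set $\beta(B)$. Indeed, two supporting affine functions with equal slopes coincide, so the corresponding parameters minimize the same risk. The inverse of $\Xi$ is therefore a continuous injection of an open subset of $\RR^j$ into $\RR^k$, which gives $j\le k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For each $x$, let $H_x=\{(y,M):y+Mx=0\}$. The proof has three steps.

\emph{Step 1: reduction to a function that is affine on every $H_x$.}
Among the points of the domain with $u=0$, choose one, $(x^0,y^0,M^0)$, at which the rank of $g(x,\cdot,\cdot)$ along $H_x$ is largest. Call this rank $j$. Make the affine change of variables
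\[
x'=x-x^0,\qquad M'=M-M^0,\qquad y'=y+M^0x+Mx^0-M^0x^0 .
\]
It satisfies $y'+M'x'=u$ and preserves the sections on which $x$ is constant. We may therefore assume that the chosen point is the origin.

There is then a $j$-dimensional subspace $\Sigma\subseteq\RR^{c\times m}$ that meets the flat space of $g(0,0,\cdot)$ at $0$ trivially. Put
\[
X=\{x\in\RR^m:\sigma x=0\text{ for all }\sigma\in\Sigma\},\qquad N=\dim X\ge m-cj .
\]
Restrict $x$ to $X$. Restrict the matrix variable to sums $M+\sigma$, where the rows of $M$ lie in $X$ and $\sigma\in\Sigma$. This sum is direct, because the rows of $\sigma$ are orthogonal to $X$. On the restricted space, $u=y+Mx$ does not depend on $\sigma$.

Apply Lemma~\ref{lem:partial} to minimize out $\sigma$, and identify $X$ with $\RR^N$. We obtain convex functions $\bar g_0\le\bar g$ on a ball $W$ around the origin of $\RR^N\times\RR^c\times\RR^{c\times N}$. By \eqref{eq:inherit}, they satisfy the hypotheses of the lemma.

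If $\bar g(x,\cdot,\cdot)$ had positive rank along $H_x$ at a point with $u=0$, then \eqref{eq:lift} would contradict the maximality of $j$. So $\bar g(x,\cdot,\cdot)$ is affine on $H_x$ within $W$. Again by \eqref{eq:lift}, and since $j+N/c\ge m/c$, it suffices to find a point of $W$ with $u\in\Kcal$ at which $\bar g(x,\cdot,\cdot)$ has rank at least $N/c$. If $N=0$, we can take $y$ to be a small positive multiple of $d_1$. Assume from now on that $N\ge1$.

\emph{Step 2: the slope at ties.}
Choose $\rho>0$ such that $W$ contains $\{|x|\le2\rho,\ |y|\le2\rho^2,\ |M|\le\rho\}$. Then choose $\eta>0$ with $\eta|d_i|\le\rho^2$ for all $i$. For $|x|<2\rho$ and $|M|\le\rho$, Step~1 gives
\[
\bar g(x,-Mx,M)=\phi(x)+\inner{h(x)}{M}.
\]
Here $\phi(x)=\bar g(x,0,0)$ is convex. The function $h(x)\in\RR^{c\times N}$ is Lipschitz, because $\bar g$ is Lipschitz on compact sets.

Let $(\alpha,\tau,\zeta)\in\partial\bar g(x,0,0)$. The subgradient inequality at the points $(x,-Mx,M)$ forces
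\begin{equation}\label{eq:zeta}
\zeta=h(x)+\tau x^\top .
\end{equation}
The same inequality at $(x',-Mx',M)$, optimized over $|M|\le\rho$, then gives
\begin{equation}\label{eq:rigid}
\rho\,\big|h(x')-h(x)+\tau(x'-x)^\top\big|\le\phi(x')-\phi(x)-\inner{\alpha}{x'-x}.
\end{equation}

Call $x$ \emph{good} if $\phi$ is differentiable there, which holds almost everywhere. At a good $x$ we have $\alpha=\nabla\phi(x)$, and the right side of \eqref{eq:rigid} is $o(|x'-x|)$. So row $i$ of $h$ has Jacobian $-\tau_iI_N$ at $x$. This determines $\tau$, and \eqref{eq:zeta} determines $\zeta$. Thus $\bar g$ is differentiable at $(x,0,0)$. Let $\lambda_x$ be its tangent affine function there.

Since $\bar g_0\le\bar g$ with equality at $(x,0,0)$, every subgradient of $\bar g_0$ at this point is a subgradient of $\bar g$. Hence
\begin{equation}\label{eq:tangent}
\lambda_x\le\bar g_0\ \text{ on }W\qquad\text{for every good }x .
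\end{equation}
In addition, for every $|x|<2\rho$, convexity and the hypothesis give
\begin{equation}\label{eq:strict}
\frac1c\sum_{i=1}^c\bar g(x,\eta d_i,0)\ \ge\ \bar g(x,\eta d/c,0)\ >\ \bar g_0(x,\eta d/c,0).
\end{equation}

This already settles the case $N=1$. Fix a good $x$. By \eqref{eq:tangent} and \eqref{eq:strict}, for some $i$ the function $t\mapsto(\bar g-\lambda_x)(x,td_i,0)$ is positive at $t=\eta$. Its value and derivative vanish at $t=0$. So it fails to be locally affine at some $t\in(0,\eta)$. At that point $u=td_i\in\Kcal$, and the rank is at least $1\ge N/c$.

\emph{Step 3: the case $N\ge2$.}
We first show that $\tau=\tau(x)$ is constant almost everywhere. Given $l\in[N]$, choose $l'\ne l$. By Step~2, $\partial_{l'}h_{il'}=-\tau_i$ and $\partial_lh_{il'}=0$ almost everywhere. Since $h$ is Lipschitz, in the sense of distributions
\[
\partial_l\tau_i=-\partial_l\partial_{l'}h_{il'}=-\partial_{l'}\partial_lh_{il'}=0 .
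\]
So $\tau$ is almost everywhere equal to a constant on the ball $|x|<2\rho$. With this constant value of $\tau$, the Lipschitz function $h(x)+\tau x^\top$ has zero derivative almost everywhere, and so equals a constant $\zeta$.

Subtract $\inner{\tau}{y}+\inner{\zeta}{M}$ from both $\bar g$ and $\bar g_0$. This changes no ranks and preserves \eqref{eq:strict}. We now have $\bar g(x,-Mx,M)=\phi(x)$. Also, \eqref{eq:tangent} gives $\bar g_0(x,\eta d/c,0)\ge\phi(x)$ for almost every $x$, and by continuity for all $|x|<2\rho$.

Define the convex function
\[
f(x,v)=\sum_{i=1}^c\bar g\big(x,\ \eta d_i,\ d_iv^\top\big)
\]
on the open convex set of $(x,v)\in\RR^N\times\RR^N$ for which all $c$ arguments lie in $W$. At the $i$th argument,
\begin{equation}\label{eq:u}
u=(\eta+\inner{v}{x})\,d_i .
\end{equation}
Let $|x|=\rho$ and $v=-\eta x/\rho^2$. Then $|d_iv^\top|\le\rho$ and $u=0$ for every $i$. By \eqref{eq:strict},
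\[
f(x,-\eta x/\rho^2)=c\,\phi(x)<f(x,0).
\]
The subgradient inequality now shows that the $v$-component of every subgradient of $f$ at $(x,0)$ has positive inner product with $x$.

By Lemma~\ref{lem:degree}, there is a point with $|x|<2\rho$ and $|v|<\eta/(2\rho)$ at which $f(x,\cdot)$ has rank $N$. One of its $c$ summands, say the $i$th, has rank at least $N/c$ there. Therefore $\bar g(x,\cdot,\cdot)$ has rank at least $N/c$ at $(\eta d_i,d_iv^\top)$. By \eqref{eq:u}, $u$ is a positive multiple of $d_i$ at this point, so $u\in\Kcal$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
We use induction on $n$, the case $n=0$ being trivial. Apply Lemma~\ref{lem:block} to the restrictions of $G^1$ and $G$ to $q_2=\dots=q_n=0$. We obtain a point $(x^*,q_1^*)$ with $u_1\in\Kcal$. We also obtain a subspace $\Sigma$ of $q_1$-directions, of dimension $j\ge m/c$, such that
\[
\sigma\mapsto G(x^*,q_1^*+\sigma,0,\dots,0),\qquad\sigma\in\Sigma,
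\]
has rank $j$ at $0$.

Restrict $q_1$ to $q_1^*+\Sigma$. Apply Lemma~\ref{lem:partial} to minimize out $\sigma$, with $w=(x,q_2,\dots,q_n)$ and $w_0=(x^*,0,\dots,0)$. Since $\Kcal$ is open, we can take $B$ and $W$ so small that $u_1\in\Kcal$ throughout $W\times B$.

The vectors $u_2,\dots,u_n$ do not depend on $\sigma$. So, by \eqref{eq:inherit}, the functions $\bar G$ and $\bar G^2,\dots,\bar G^n$ satisfy Assumption~\ref{asm:comparisons} on $W$ with $n-1$ blocks. By the inductive hypothesis, $\bar G$ has rank at least $(n-1)m/c$ somewhere. By \eqref{eq:lift}, $G$ has rank at least $j+(n-1)m/c\ge nm/c$ somewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Label the states $0,\dots,m$, where $m=S-1$. We use \eqref{eq:law} with $P^0$ uniform, and the notation of Appendix~\ref{apx:defs}. In state $s$, action $1$ moves to a uniformly random state and has mean reward $\frac12+x_s-\gamma\bar x$. The policy that always takes action $1$ then has value $V(s)=v_0+x_s$.

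Index the $n=S(A-1)$ pairs $(s,a)$ with $a\ne1$ as $(s_i,a_i)$ for $i\in[n]$. In state $s_i$, let action $a_i$ be action $1$ shifted by $q_i=(y_i,M_i)\in\RR\times\RR^{1\times m}$. This defines an affine family of laws for $(x,q_1,\dots,q_n)$ in a small open ball around the origin. The advantage of $(s_i,a_i)$ with respect to $V$ is $u_i=y_i+M_ix$.

If $u_i\le0$ for all $i$, then $V$ solves the Bellman optimality equation. In that case $a_i$ is optimal at $s_i$ exactly when $u_i=0$. Define
\[
G^i=\max\{G_\pi:\pi(s_i)=a_i\}.
\]
All policies are optimal at the origin, so these functions are finite by Lemma~\ref{lem:mdpactive}. The same lemma shows that Assumption~\ref{asm:comparisons} holds with $c=1$, $\Kcal=(-\infty,0)$ and $d_1=-1$. Theorem~\ref{thm:product} and Lemma~\ref{lem:rank} give $k\ge nm=S(S-1)(A-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Let $G_j$ and $G_{j,\pi}$ be the functions associated with the $j$th surrogate. If $\pi\notin\Opt(P)$, then $\pi$ has positive regret under $P$, and the assumed inequality gives
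\[
\liminf_{j\to\infty}\big(G_j(P)-G_{j,\pi}(P)\big)>0 .
\]
Each policy is uniquely optimal under some law, so every $G_{j,\pi}$ is finite for large $j$. These functions take values in $[-1,0]$ and are $1$-Lipschitz in total variation. By the Arzel\`a--Ascoli theorem, along a subsequence they converge uniformly to convex functions $G_\pi$. Then $G_j\to G=\max_\pi G_\pi$, and $G_\pi(P)<G(P)$ whenever $\pi\notin\Opt(P)$.

These are the only properties used in Lemmas~\ref{lem:active} and~\ref{lem:mdpactive}. So $G$ has rank at least $S(S-1)(A-1)$ at some point $p$ of the family in the proof of Theorem~\ref{thm:policy}. By case (a) of the proof of Lemma~\ref{lem:rank}, each $G_j$ is affine on an entire flat of codimension at most $k$ through $p$ within this family. Lemma~\ref{lem:limit} shows that $G$ has rank at most $k$ at $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
We may assume that $S\ge8$. Put $n=\lfloor(S-2)/6\rfloor$ and $m=S-2-3n\ge3n$. The states are $s_*$, the absorbing states $0,\dots,m$, and three middle states for each $i\in[n]$. The parameters are $x\in\RR^m$ and $q_i=(y_i,M_i)\in\RR^2\times\RR^{2\times m}$.

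In absorbing state $t$, both actions have mean reward $\frac12+(1-\gamma)x_t$. Its value is thus $v_0+x_t$.

In a middle state, action $1$ moves to a uniformly random absorbing state and has mean reward $\frac12-\gamma\bar x$, so its action value is $v_0$. Action $2$ is a shift of action $1$. For the three states of block $i$, the shifts are the first row of $(y_i,M_i)$, the second row, and the average of the two rows. The optimal values of these states are
\[
v_0+u_{i1}^+,\qquad v_0+u_{i2}^+,\qquad v_0+\tfrac12(u_{i1}+u_{i2})^+ .
\]

At $s_*$, both actions have mean reward $\frac12$. Action $1$ moves uniformly to the $2n$ middle states of the first two kinds, and action $2$ moves uniformly to the $n$ middle states of the third kind. Taking $P^0$ to be the kernel at the origin, \eqref{eq:law} gives an affine family of laws on a small open ball around the origin. On this family,
\[
Q^*(s_*,1)-Q^*(s_*,2)=\frac{\gamma}{2n}\sum_{i=1}^n\Big[u_{i1}^++u_{i2}^+-(u_{i1}+u_{i2})^+\Big].
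\]
Each bracket is nonnegative, and it vanishes exactly when $u_{i1}u_{i2}\ge0$. So action $2$ is optimal at $s_*$ exactly when $u_{i1}u_{i2}\ge0$ for every $i$.

Let every $G^i$ be the function $G_\pi$ for the decision $\pi=2$, and take
\[
c=2,\qquad \Kcal=\{u\in\RR^2:u_1u_2>0\},\qquad d_1=(2,1),\qquad d_2=(-1,-2).
\]
Then $d=(1,-1)$, and Assumption~\ref{asm:comparisons} holds by Lemma~\ref{lem:mdpactive}. Theorem~\ref{thm:product} and Lemma~\ref{lem:rank} give $k\ge nm/2\ge\frac32n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iv}]
Let $\Gamma\in\RR^{J\times J}$ be invertible and let $b\in\RR^J$, with the absolute values of all their entries summing to less than one. Consider the law whose density relative to the uniform law on $\{\pm1\}^{2J+1}$ is
\[
1+Z^\top\Gamma T+Y\,Z^\top b .
\]
Under this law $Z$ is uniform, $\EE[T\mid Z]=\Gamma^\top Z$ and $\EE[Y\mid Z]=Z^\top b$. So it belongs to $\Pcal$, with $\EE[ZT^\top]=\Gamma$ and $\theta=\Gamma^{-1}b$. Replacing $b$ by $b+t\Gamma\pi$ replaces $\theta$ by $\theta+t\pi$. For small $t>0$, this makes any correct $\pi$ uniquely correct. By Lemma~\ref{lem:active}, $G_\pi=G$ at this law exactly when $\pi$ is correct.

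Put $n=\lfloor J/2\rfloor$ and $m=J-n$. For $x\in\RR^m$, $y\in\RR^n$ and $M\in\RR^{n\times m}$ near zero, take
\[
\Gamma=\frac1{2J}\begin{pmatrix}I_n&-M\\0&I_m\end{pmatrix},\qquad b=\frac1{2J}\begin{pmatrix}y\\x\end{pmatrix}.
\]
This is an affine family with $\theta=(y+Mx,\,x)$. Let block $i$ consist of $y_i$ and the $i$th row of $M$, so that $u_i=\theta_i$, and put $G^i=\max\{G_\pi:\pi_i=1\}$. Assumption~\ref{asm:comparisons} holds with $c=1$, $\Kcal=(-\infty,0)$ and $d_1=-1$. Theorem~\ref{thm:product} and Lemma~\ref{lem:rank} give $k\ge nm=\lfloor J^2/4\rfloor$.
\end{proof}

\end{document}
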